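# Social Optima in Congestion Games with Nonseparable Utilities: An Element-Level Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonatomic congestion games with heterogeneous valuations, Su, Mehr, and Sastry describe a social optimum by one flow variable and one Kantorovich potential per strategy. They obtain convexity and resource prices for separable utilities. We give characterizations that do not require separability and whose dimension does not depend on the number of strategies. For continuous monotone utilities, every social optimum is a Nash equilibrium under nonnegative resource tolls. When utilities and latencies have Lipschitz derivatives, we construct a function with Lipschitz gradient on $\mathbb R^d$, where $d$ is the number of resources with nonconstant latency. It is evaluated by a convex program, its critical points correspond to the marginal-cost equilibria, and its maximizers correspond to the social optima. For fixed $d$ and fixed smoothness bounds, $O(\varepsilon^{-d/2})$ convex programs then give an $\varepsilon$-optimum. For every nonseparable $C^2$ utility, this is the optimal worst-case order for approximating welfare by a maximum of concave functions. If the utility is also polynomial-time computable, no algorithm for capacitated instances improves the constant $1/2$ in the exponent unless the Strong Exponential Time Hypothesis fails. Finally, for every nonseparable continuous utility, welfare maximization within some constant error per agent is NP-hard, even in single-source networks with affine latencies.

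**Index Terms:** Congestion games, semi-discrete optimal transport, nonconvex optimization.

## I. Introduction

### A. Social Optima beyond Separable Utilities

The harm caused by a delay often depends on who is delayed and on how long the trip already is. The congestion game of Su, Mehr, and Sastry [1] allows both effects. An agent who obtains an outcome of value $\xi$ at latency $y$ receives a general monotone utility $U(\xi,y)$.

Their analysis of social optima has two parts. For general utilities, they fix the flow on every strategy and solve the remaining assignment problem by semi-discrete optimal transport [1, Theorem 2]. This leaves a constrained and possibly nonconvex problem with one variable per strategy. For $U(\xi,y)=\xi-y$ and convex total latency, that problem is convex and its solutions are characterized by marginal-cost and capacity prices [1, Theorem 3].

This paper treats the problem over flows for nonseparable utilities. We show that its nonconvexity can be confined to one variable per congestible element, and we prove matching lower bounds.

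### B. Theoretical Contributions

Let $d$ be the number of elements with nonconstant latency. Theorem 1 is a preliminary result that holds for all continuous monotone utilities. It expresses the optimal welfare through $d$ loads and one price per element. At a social optimum, the Kantorovich potentials of [1] can therefore be chosen additive over elements and common to all groups.

Theorem 2 is the main characterization, and it assumes Lipschitz derivatives. We summarize a profile by a vector in $\mathbb R^d$, namely its load minus a multiple of its marginal externality. Welfare is the upper envelope of concave functions indexed by this vector. Maximizing each of them gives a smooth, unconstrained *welfare potential* on $\mathbb R^d$, from which all social optima and all marginal-cost equilibria can be recovered.

Theorems 3 and 4 give the lower bounds. They hold for each fixed nonseparable utility, however close it is to a separable one. Theorem 3 requires the utility to be $C^2$, whereas Theorem 4 requires only continuity.

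### C. A Motivating Application

Consider an air mobility network with many routes and many capacity-limited corridors, in which delays build up at only a few vertiports. The description in [1] uses two variables per route. For smooth utilities and delays, the welfare potential uses one variable per delay-prone vertiport. Routes, valuations, and corridor capacities enter only through a convex subproblem.

The contributions can be summarized in three points.

1. For smooth instances, we characterize social optima as the maximizers of a potential on $\mathbb R^d$. For fixed $d$ and fixed smoothness bounds, $O(\varepsilon^{-d/2})$ convex programs find an $\varepsilon$-optimum.
2. For every nonseparable $C^2$ utility, $\Omega(\varepsilon^{-d/2})$ concave pieces can be necessary. For computable utilities and capacitated instances, the constant $1/2$ is optimal among all algorithms under the Strong Exponential Time Hypothesis (SETH).
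3. The convexity result of [1] extends to exactly the utilities $U(\xi,0)-\theta y$ with a common $\theta>0$. For all other continuous utilities, approximation within some constant error per agent is NP-hard.

Section II discusses earlier work, and Section III recalls the model. Section IV proves the characterizations, Section V proves the lower bounds, and Section VI concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. For $p\in\mathbb R^E$ and $P\subseteq E$, we set $p_P=\sum_{e\in P}p_e$. The symbol $\partial_r$ denotes differentiation in the $r$th argument.

## II. Related Work

### A. Pricing with Heterogeneous Agents

The closest work is [1]. Marginal-cost tolls for users with different linear values of time were studied by Dial [2] and by Yang and Huang [3]. Milchtaich [4] studied optimality with heterogeneous tastes and single-resource strategies. It has long been known that, with several user classes, marginal-cost pricing can have multiple or inefficient equilibria [5], [6]. Theorem 4 identifies all utilities in the model of [1] for which convexity can fail.

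Fixing the loads and reading tolls from a dual program is the method of Fleischer, Jain, and Mahdian [7] and of Karakostas and Kolliopoulos [8]. Harks [9] develops it in a general framework. Theorem 1 adapts this method, and our main new results are Theorems 2–4. The recent papers [10], [11] study equilibria of heterogeneous populations, while our subject is the global welfare problem.

### B. Nonconvex Optimization

Vavasis [12] approximates a quadratic program with $t$ directions of nonconvexity by a number of convex programs that grows as $\varepsilon^{-t/2}$. His method gives our count when there are finitely many types, latencies are affine, and utilities are affine in latency. For other utilities, the directions of nonconvexity vary with the profile.

Our construction uses the quadratic envelopes behind the proximal hull [13] and Lasry–Lions regularization [14]. We apply them only to the loads that enter the latencies, which preserves concavity in the assignment.

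### C. Computational Lower Bounds

Dividing the variables of a formula into blocks and listing the assignments of each block is a standard way to derive bounds from SETH [15], [16]. The proof of Theorem 3 combines it with the classical dual potentials for a supermodular matching surplus. Theorem 4 reduces from Petrank's gap version of three-dimensional matching [17].

## III. Model

### A. Congestion Games with Heterogeneous Valuations

We use the model of [1], with the general measures allowed in its Section VII-B.

*1) Elements.* Each element $e$ of a finite set $E$ has a positive, possibly infinite capacity $c_e$. It also has a continuous nondecreasing latency $\ell_e:\mathbb R_+\to\mathbb R_+$. Let $C\subseteq E$ be the set of *congestible* elements, those with nonconstant latency. We write $d=|C|$ and assume $d\ge1$.

*2) Groups.* Group $i\in[k]$ has a finite outcome set $D_i$ and a strategy set $\mathcal P_i\subseteq2^E$. The strategy sets are disjoint, and strategy $P$ yields outcome $j(P)$. Every group has a strategy that uses only elements of infinite capacity.

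The population of group $i$ is a finite Borel measure $\mu_i$ on $V_i=[0,\bar V]^{D_i}$. Its utility $U_i:[0,\bar V]\times\mathbb R_+\to\mathbb R$ is continuous, strictly increasing in the first argument, and strictly decreasing in the second. All utilities below have these properties.

Let $R=\sum_i\mu_i(V_i)$. Since no load exceeds $R$, we represent infinite capacities by $R+1$ in formulas.

*3) Profiles.* A *profile* $a$ measurably assigns to each type $(i,v)$ a probability vector $a(\cdot\mid i,v)$ on $\mathcal P_i$. For bounded measurable $g$, put
$$
\langle g,a\rangle=\sum_i\int_{V_i}\sum_{P\in\mathcal P_i}g(i,v,P)\,a(P\mid i,v)\,d\mu_i(v).
$$
The flow $f_P(a)$ is the mass using $P$, and the load of $e$ is $f_e(a)=\sum_{P\ni e}f_P(a)$. We write $f_E(a)=(f_e(a))_{e\in E}$ and $x(a)=(f_e(a))_{e\in C}$.

The feasible profiles form the set $\mathcal A=\{a:f_E(a)\le c\}$. It is nonempty, convex, closed, and bounded in $L^2$, and hence weakly compact.

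### B. Social Optima and Priced Equilibria

For a vector $z$ of loads on $C$, let $\ell_P(z)$ be the resulting total latency of $P$. Define
$$
u_z(i,v,P)=U_i(v_{j(P)},\ell_P(z)),\qquad F(a,z)=\langle u_z,a\rangle,\qquad SW(a)=F(a,x(a)).
$$
The function $F$ is linear and weakly continuous in $a$. It is also continuous in $z$, uniformly in $a$. Thus $SW$ attains its maximum $\mathrm{OPT}$ on $\mathcal A$. A maximizer is a *social optimum*, and a feasible profile with welfare at least $\mathrm{OPT}-\varepsilon$ is an *$\varepsilon$-optimum*.

**Definition 1.** A profile $a\in\mathcal A$ is a *Nash equilibrium under tolls* $p\in\mathbb R^E$ if almost every type $(i,v)$ uses only strategies that maximize $u_{x(a)}(i,v,P)-p_P$.

The corresponding aggregate surplus is
$$
J(z,p)=\sum_i\int_{V_i}\max_{P\in\mathcal P_i}\bigl[u_z(i,v,P)-p_P\bigr]\,d\mu_i(v).
$$

An instance is *differentiable* if every $\ell_e$ is differentiable and every $\partial_2U_i$ exists and is continuous. The *marginal externality* is then $m(a)=-\nabla_zF(a,x(a))\in\mathbb R_+^C$. When it is used as a toll, we set $m_e(a)=0$ for $e\notin C$. If $U_i(\xi,y)=\xi-y$, then $m_e(a)=f_e\ell_e'(f_e)$.

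**Definition 2.** A profile $a\in\mathcal A$ is a *marginal-cost equilibrium* if it is a Nash equilibrium under tolls $m(a)+\delta$ for some $\delta\in\mathbb R_+^E$ with $\delta_e(c_e-f_e(a))=0$ for all $e$.

**Remark 1.** If the measures are nonatomic, Lyapunov's convexity theorem replaces any profile by a pure one with the same flow, welfare, and marginal externality. Each type then uses a strategy that it used before. Splitting types is therefore only a convenience in that case.

### C. Problem Formulation

We ask how few variables are needed to isolate the nonconvex part of welfare maximization. We also ask how the cost of solving that part depends on the accuracy, and for which utilities it disappears.

## IV. Characterizations of Social Optima

### A. Continuous Utilities

We begin with a form of Kantorovich duality in which element loads, rather than strategy flows, are constrained.

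**Lemma 1.** Let $g$ be bounded and measurable, and suppose that some profile satisfies $f_E(a)\le h$, where $h\in\mathbb R^E$. Then
$$
\max_{a:\,f_E(a)\le h}\langle g,a\rangle=\min_{p\in\mathbb R^E_+}\Bigl\{\sum_i\int_{V_i}\max_{P\in\mathcal P_i}[g(i,v,P)-p_P]\,d\mu_i+p\cdot h\Bigr\}.
$$
Let $p$ be any minimizer. A profile with $f_E(a)\le h$ is a maximizer if and only if almost every type uses only maximizers of $g-p_P$ and $p\cdot(h-f_E(a))=0$. These two conditions are sufficient for any $p\ge0$.

*Proof.* See Appendix I. ∎

Taking $h=c$ shows that $a\in\mathcal A$ is a marginal-cost equilibrium if and only if
$$
a\in\arg\max_{b\in\mathcal A}\ \{F(b,x(a))-m(a)\cdot x(b)\}.\tag{1}
$$

Let $X=\{x(a):a\in\mathcal A\}\subseteq\mathbb R^C$, and define
$$
\Psi(x,p)=J(x,p)+\sum_{e\in C}p_ex_e+\sum_{e\notin C}p_ec_e.
$$

**Theorem 1.** In every instance,
$$
\mathrm{OPT}=\max_{x\in X}\ \min_{p\in\mathbb R_+^E}\Psi(x,p).\tag{2}
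$$
Let $a\in\mathcal A$, and let $p$ be any minimizer of $\Psi(x(a),\cdot)$ on $\mathbb R^E_+$. Then $a$ is a social optimum if and only if the following hold:

1. $x(a)$ attains the maximum in (2).
2. $a$ is a Nash equilibrium under tolls $p$.
3. $p_e=0$ for every $e\notin C$ with $f_e(a)<c_e$.

In a differentiable instance, every social optimum is also a marginal-cost equilibrium.

*Proof.* Let $G(x)$ be the inner minimum. By Lemma 1,
$$
G(x)=\max\{F(b,x):b\in\mathcal A,\ x(b)\le x\}.
$$
If $x(b)\le x$, monotonicity gives $F(b,x)\le SW(b)$. Hence
$$
SW(a)\le G(x(a))\le\mathrm{OPT}\qquad\text{for all }a\in\mathcal A,
$$
which proves (2). The second inequality is an equality exactly under condition 1. By Lemma 1, the first is an equality exactly under conditions 2 and 3.

For the last claim, let $a$ be optimal and let $b\in\mathcal A$. The right derivative of $SW((1-t)a+tb)$ at $t=0$ is
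$$
F(b,x(a))-F(a,x(a))-m(a)\cdot(x(b)-x(a)).\tag{3}
$$
It is nonpositive, so (1) holds. ∎

By condition 2, the numbers $q_P=p_P$ are optimal Kantorovich potentials in [1, Theorem 2] at an optimal flow, simultaneously for all groups.

### B. Smooth Utilities

The outer problem in (2) is constrained and may be nonsmooth. We now remove both features.

Let $B$ bound the latency of every strategy when all loads are at most $R$. A differentiable instance is *smooth* if it satisfies two conditions:

- On $[0,R]$, every $\ell_e'$ is bounded by $L_1$ and is $L_2$-Lipschitz.
- On $[0,B]$, every $\partial_2U_i(\xi,\cdot)$ is bounded in absolute value by $M_1$ and is $M_2$-Lipschitz.

Outside these intervals, we replace $\ell_e$ and $U_i(\xi,\cdot)$ by their tangent lines at the endpoints. This does not change the game, and it defines $F(a,z)$ for all $z\in\mathbb R^C$. Fix $\Lambda>0$ with
$$
\Lambda\ge\max\bigl\{R(dM_2L_1^2+M_1L_2),\ M_1L_1/2\bigr\}.
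$$
By the chain rule, $\nabla_zF(a,\cdot)$ is $\Lambda$-Lipschitz for every profile $a$.

**Definition 3.** For $a\in\mathcal A$ and $z,w\in\mathbb R^C$, let
$$
K(a,z,w)=F(a,z)+\Lambda|z-w|^2-\Lambda|x(a)-w|^2,\qquad G_w(a)=\min_{z\in\mathbb R^C}K(a,z,w).
$$
The *welfare potential* is $H(w)=\max_{a\in\mathcal A}G_w(a)$, and $A(w)$ denotes the set of maximizers. The *index* of a profile is
$$
\hat w(a)=x(a)-\frac{m(a)}{2\Lambda}.
$$

The two quadratic terms in $K$ cancel when $z=x(a)$. Away from that set, they make $K$ strongly convex in $z$ and keep it concave in $a$.

**Theorem 2.** In every smooth instance, the following hold.

1. Each $G_w$ is concave, and
$$
SW(a)-2\Lambda|w-\hat w(a)|^2\le G_w(a)\le SW(a)\qquad\text{for all }a\in\mathcal A.\tag{4}
$$
2. $H$ is differentiable on $\mathbb R^C$, and $\nabla H$ is $4\Lambda$-Lipschitz.
3. $\max_wH(w)=\mathrm{OPT}$. A profile is a social optimum if and only if it belongs to $A(w)$ for a maximizer $w$ of $H$.
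4. A profile $a$ is a marginal-cost equilibrium if and only if it belongs to $A(w)$ for a critical point $w$ of $H$. In that case, $w=\hat w(a)$ and $H(w)=SW(a)$.
5. $H(w)$ is the value of the finite-dimensional convex program
$$
\min_{z,p}\Bigl\{J(z,p)+\Lambda|z-w|^2+\sum_{e\in C}\max_{t\le c_e}\bigl[p_et-\Lambda(t-w_e)^2\bigr]+\sum_{e\notin C}p_ec_e\Bigr\},\tag{5}
$$
where $z\in\mathbb R^C$, $p\in\mathbb R^E$, and $p_e\ge0$ for $e\notin C$.

*Proof.* The function $K$ is concave and weakly continuous in $a$, and it is $\Lambda$-strongly convex in $z$. Therefore $G_w$ is well defined, concave, and weakly upper semicontinuous. In particular, $A(w)$ is nonempty.

*Claim 1.* Taking $z=x(a)$ gives the upper bound in (4). For $z=x(a)+s$, the Lipschitz bound on $\nabla_zF$ gives
$$
F(a,z)\ge SW(a)-m(a)\cdot s-\tfrac\Lambda2|s|^2.
$$
Consequently,
$$
K(a,z,w)\ge SW(a)+\tfrac\Lambda2|s|^2+2\Lambda\,s\cdot(\hat w(a)-w)\ge SW(a)-2\Lambda|w-\hat w(a)|^2.
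$$

*Claim 2.* Sion's minimax theorem [18] allows the maximum and infimum to be exchanged for a separately continuous concave–convex function on convex sets when the maximizing set is compact. Thus
$$
H(w)=\inf_z\max_{a\in\mathcal A}K(a,z,w).
$$
The inner maximum is finite and strongly convex in $z$, so it has a unique minimizer $z(w)$. The saddle points of $K(\cdot,\cdot,w)$ are exactly the pairs $(a,z(w))$ with $a\in A(w)$.

For any $a,b\in\mathcal A$ and any $z$,
$$
K(b,z,w)-K(a,z,w)=\Bigl[F(b,z)-F(a,z)-2\Lambda(x(a)-w)\cdot(x(b)-x(a))\Bigr]-\Lambda|x(b)-x(a)|^2.\tag{6}
$$
The bracket is the directional derivative at $a$ toward $b$. Hence $a$ maximizes $K(\cdot,z,w)$ if and only if the bracket is nonpositive for all $b\in\mathcal A$.

Fix $a\in A(w)$. Strong convexity and (6) give, for all $z$ and all $b\in\mathcal A$,
$$
K(a,z,w)\ge H(w)+\tfrac\Lambda2|z-z(w)|^2,\qquad K(b,z(w),w)\le H(w)-\Lambda|x(b)-x(a)|^2.
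$$
Moreover, $K$ is affine in $w$:
$$
K(b,z,w+h)=K(b,z,w)+2\Lambda\,h\cdot(x(b)-z).
$$
Put $g=2\Lambda(x(a)-z(w))$. Then
$$
H(w+h)\ge\min_zK(a,z,w+h)\ge H(w)+g\cdot h-2\Lambda|h|^2,
$$
$$
H(w+h)\le\max_bK(b,z(w),w+h)\le H(w)+g\cdot h+\Lambda|h|^2.
$$
It follows that $H$ is differentiable, with
$$
\nabla H(w)=2\Lambda\,(x(a)-z(w))\qquad\text{for every }a\in A(w).\tag{7}
$$
The two bounds also show that $H+2\Lambda|\cdot|^2$ is convex and $H-2\Lambda|\cdot|^2$ is concave. This is equivalent to $\nabla H$ being $4\Lambda$-Lipschitz.

*Claim 3.* By (4), $H\le\mathrm{OPT}$. If $a$ is optimal, then $G_{\hat w(a)}(a)=\mathrm{OPT}$. Hence $\hat w(a)$ maximizes $H$ and $a\in A(\hat w(a))$. Conversely, if $H(w)=\mathrm{OPT}$ and $a\in A(w)$, then $SW(a)\ge G_w(a)=\mathrm{OPT}$.

*Claim 4.* By (7), $w$ is critical and $a\in A(w)$ if and only if $(a,x(a))$ is a saddle point of $K(\cdot,\cdot,w)$. The point $z=x(a)$ minimizes $K(a,\cdot,w)$ exactly when $2\Lambda(x(a)-w)=m(a)$, that is, when $w=\hat w(a)$. For this $w$, (6) shows that $a$ maximizes $K(\cdot,x(a),w)$ exactly when (1) holds. The saddle value is $K(a,x(a),w)=SW(a)$.

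*Claim 5.* The sum $J(z,p)+\Lambda|z-w|^2$ is the maximum, over all profiles $a$, of
$$
F(a,z)+\Lambda|z-w|^2-p\cdot f_E(a).
$$
Each of these functions is jointly convex in $(z,p)$, so (5) is a convex program. Its objective is at least $K(a,z,w)$ for every $a\in\mathcal A$, and is therefore at least $H(w)$.

For equality, take $a\in A(w)$ and $z=z(w)$. By (6), $a$ maximizes
$$
b\mapsto F(b,z)-2\Lambda(x(a)-w)\cdot x(b)
$$
over $\mathcal A$. Let $\delta$ be the multiplier that Lemma 1 provides for this problem. Set $p_e=2\Lambda(x_e(a)-w_e)+\delta_e$ for $e\in C$, and $p_e=\delta_e$ otherwise.

Then $J(z,p)=F(a,z)-p\cdot f_E(a)$. By complementary slackness, each scalar maximum in (5) is attained at $t=x_e(a)$, and $p_ec_e=p_ef_e(a)$ for $e\notin C$. The objective thus equals $K(a,z,w)=H(w)$. ∎

**Remark 2.** Claims 1–3 use only the convexity and weak compactness of $\mathcal A$. They remain valid under feasible closed convex constraints on the loads, such as the convex constraints in [1, Section VII-A].

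### C. Computational Approach

An instance is *explicit* if its measures have finite support, its strategies are listed, its latencies are affine, and its numerical data are rational. Its length is denoted by $|I|$. It is *$B$-bounded* if $R=1$ and no strategy has latency above $B$ when all loads equal one.

Throughout, $\mathcal U$ is a fixed finite family of utilities, possibly a single one. An instance is *over* $\mathcal U$ if every $U_i$ belongs to $\mathcal U$. We call $\mathcal U$ *computable* if its members can be evaluated at rational points in time polynomial in the input length and the number of requested digits.

**Corollary 1.** For every smooth instance and every $\varepsilon>0$, there is a grid $W_\varepsilon\subseteq\mathbb R^C$ with at most
$$
\Bigl(1+R\sqrt{2\Lambda d/\varepsilon}\Bigr)^d
$$
points such that
$$
SW-\varepsilon\le\max_{w\in W_\varepsilon}G_w\le SW\qquad\text{on }\mathcal A.\tag{8}
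$$
If $w$ maximizes $H$ on this grid, every profile in $A(w)$ is an $\varepsilon$-optimum.

Moreover, fix $B$ and a computable family $\mathcal U$ of $C^2$ utilities. For $\varepsilon<1$, an $\varepsilon$-optimum of an explicit $B$-bounded instance over $\mathcal U$ can be found in time
$$
g(d)\,(|I|/\varepsilon)^{O(1)}\,\varepsilon^{-d/2}
$$
for some function $g$.

*Proof.* Since $0\le m_e(a)\le RM_1L_1\le2\Lambda R$, every index lies in $[-R,R]^C$. Cover this cube by cubes of side $\sqrt{2\varepsilon/(\Lambda d)}$, and let $W_\varepsilon$ be their centers. Each index has a center $w$ with $2\Lambda|w-\hat w(a)|^2\le\varepsilon$. Now (4) gives (8) and the claim about $A(w)$.

In the explicit case, we may take $\Lambda=O(d)$, and $\mathcal A$ is a rational polytope. Evaluating $G_w$ is a strongly convex minimization. The ellipsoid method [19, Chapter 4], applied in the affine hull of $\mathcal A$, therefore maximizes $G_w$ within $\varepsilon/2$ in polynomial time. We apply it at every point of $W_{\varepsilon/2}$. ∎

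## V. Lower Bounds under Nonseparable Utilities

### A. Separable Families

**Definition 4.** A family $\mathcal U$ is *separable* if there is a single $\theta>0$ such that $U(\xi,y)=U(\xi,0)-\theta y$ for all $U\in\mathcal U$ and all $\xi,y$.

Both lower bounds start from two points with different sensitivities to delay. To find such points without differentiability, call $\theta$ a *lower slope* of a function $\psi$ at $y>0$ if
$$
\psi(y+t)\ge\psi(y)+\theta t-o(|t|)\qquad\text{as }t\to0.
$$

**Lemma 2.** If $\mathcal U$ is not separable, there are $U^1,U^2\in\mathcal U$, valuations $\xi_1,\xi_2$, latencies $y_1,y_2>0$, and distinct $\theta_1,\theta_2>0$ such that $\theta_r$ is a lower slope of $-U^r(\xi_r,\cdot)$ at $y_r$ for $r=1,2$.

*Proof.* See Appendix II. ∎

The two utilities may coincide, and so may the two valuations.

### B. Optimality of the Exponent

SETH asserts that there is no $\rho<1$ such that, for every $k$, satisfiability of $k$-CNF formulas in $N$ variables can be decided in time $O(2^{\rho N})$ [15].

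**Theorem 3.** Let $\mathcal U$ be a nonseparable family of $C^2$ utilities. There is a constant $B$ for which the following hold for explicit $B$-bounded instances over $\mathcal U$.

1. For every $d\ge1$, there is $C_d>0$ with the following property. For each $\varepsilon>0$, some uncapacitated instance with $d$ congestible elements requires at least $C_d\,\varepsilon^{-d/2}$ members in any finite family $\mathcal G$ of concave functions satisfying
$$
SW-\varepsilon\le\max_{G\in\mathcal G}G\le SW\qquad\text{on }\mathcal A.
$$
2. Suppose that $\mathcal U$ is computable and capacities are allowed. If an algorithm finds an $\varepsilon$-optimum in time $g(d)(|I|/\varepsilon)^{O(1)}\varepsilon^{-\gamma d}$ for some function $g$ and some $\gamma<1/2$, then SETH is false.

The proof builds a block with one congestible element and $n+1$ optimal states, separated by welfare losses of order $n^{-2}$. We then take $d$ such blocks and couple them through capacities.

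*Proof.* *Step 1: Two classes on one element.* Take the data of Lemma 2. Here $\theta_r=-\partial_2U^r(\xi_r,y_r)$, so by continuity we may assume that $\xi_r$ and $y_r$ are rational. Choose rational $\alpha,\beta>0$ with
$$
\alpha\beta(\theta_1+\theta_2)>2\max\{\theta_1\alpha^2,\theta_2\beta^2\}.\tag{9}
$$
Such a choice exists because (9) holds at $(\alpha,\beta)=(\theta_1^{-1/2},\theta_2^{-1/2})$.

Fix $d$, put $R_0=d(\alpha+\beta)$, and let $\eta\in(0,1/R_0]$ be a small rational number. For $\sigma,\tau\in[0,1]$, define
$$
W(\sigma,\tau)=\alpha\sigma\,U^1(\xi_1,y_1+\eta x)+\beta(1-\tau)\,U^2(\xi_2,y_2+\eta x),\qquad x=\alpha\sigma+\beta(1-\tau).
$$
Up to errors $O(\eta^2)$, uniformly on the square,
$$
\partial_{11}W=-2\eta\theta_1\alpha^2,\qquad\partial_{22}W=-2\eta\theta_2\beta^2,\qquad\partial_{12}W=\eta\alpha\beta(\theta_1+\theta_2).
$$
Put $\varphi_r(t)=\int_0^t\partial_rW(s,s)\,ds$ for $r=1,2$. By (9), for small $\eta$ there is $\kappa>0$ such that $\partial_{12}W\ge0$ and $\varphi_1'',\varphi_2''\ge\kappa$.

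The derivative of $W(\sigma,\tau)-\varphi_1(\sigma)-\varphi_2(\tau)$ in $\sigma$ is nonnegative for $\sigma\le\tau$ and nonpositive for $\sigma\ge\tau$. This function is constant on the diagonal. Hence
$$
W(\sigma,\tau)\le W(0,0)+\varphi_1(\sigma)+\varphi_2(\tau),\qquad\text{with equality if }\sigma=\tau.\tag{10}
$$

*Step 2: A block.* Fix $n\ge1$ and write $\Delta_s\varphi=\varphi(s/n)-\varphi((s-1)/n)$. A block has one congestible element, with latency $\eta x$. For each $s\in[n]$, it has a group of class 1 with mass $\alpha/n$ and a group of class 2 with mass $\beta/n$.

A group of class $r$ has utility $U^r$, a single outcome of value $\xi_r$, and two strategies. Its *on* strategy uses the congestible element and a private element of constant latency $y_r$. Its *off* strategy uses only another private element. The constant latency of that element is chosen to give utility
$$
\frac n\alpha\Delta_s\varphi_1\quad\text{for class 1},\qquad-\frac n\beta\Delta_s\varphi_2\quad\text{for class 2}.\tag{11}
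$$
These numbers equal $U^r(\xi_r,y_r)+O(\eta)$, uniformly in $n$ and $s$. For small $\eta$, they are therefore attained at latencies in $(0,y_r+1)$. We now fix $\eta$ and $\kappa$, independently of $n$.

Let $\sigma_s$ be the on share of the $s$th group of class 1, and let $\tau_s$ be the off share of the $s$th group of class 2. Write $\boldsymbol\sigma,\boldsymbol\tau$ for these vectors and $\bar\sigma,\bar\tau$ for their averages. Define
$$
\Gamma(\varphi,\boldsymbol\sigma)=\sum_s\sigma_s\Delta_s\varphi-\varphi(\bar\sigma),\qquad W_*=W(0,0)+\varphi_1(1).
$$
By (10), the welfare of the block satisfies
$$
W(\bar\sigma,\bar\tau)+\sum_s(1-\sigma_s)\Delta_s\varphi_1-\sum_s\tau_s\Delta_s\varphi_2\le W_*-\Gamma(\varphi_1,\boldsymbol\sigma)-\Gamma(\varphi_2,\boldsymbol\tau).
$$

If $\varphi$ is convex and $\varphi(0)=0$, then $\Gamma(\varphi,\cdot)\ge0$. Indeed, the increments $\Delta_s\varphi$ are nondecreasing. For a given average, the sum is thus smallest when the first coordinates are filled first. It then equals the piecewise linear interpolant of $\varphi$ at $\bar\sigma$, which is at least $\varphi(\bar\sigma)$.

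We apply this to $\varphi_2$ and to $\varphi_1(t)-\kappa t^2/2$. Since $\Gamma$ is linear in $\varphi$, the block has welfare at most
$$
W_*-\frac{\kappa}{2n^2}Q(\boldsymbol\sigma),\tag{12}
$$
where
$$
Q(\boldsymbol\sigma)=\sum_s(2s-1)\sigma_s-\Bigl(\sum_s\sigma_s\Bigr)^2=\sum_s\sigma_s(1-\sigma_s)+2\sum_{s'<s}\sigma_s(1-\sigma_{s'}).
$$

For $t\in\{0,\dots,n\}$, the *step vector* of length $t$ consists of $t$ ones followed by zeros. The block is in *state* $t$ if $\boldsymbol\sigma$ and $\boldsymbol\tau$ both equal this vector. Every state has welfare exactly $W_*$.

If $Q(\boldsymbol\sigma)<1/2$, rounding each coordinate to a nearest integer gives a step vector. Otherwise some $s'<s$ would have $\sigma_{s'}\le1/2\le\sigma_s$ and would contribute at least $1/2$ to $Q$. The rounding moves $\boldsymbol\sigma$ by at most $2Q(\boldsymbol\sigma)$ in the $1$-norm.

*Step 3: Proof of claim 1.* Take $d$ disjoint blocks. There are $(n+1)^d$ optimal profiles in which every block is in a state. The midpoint of two of them has some $\sigma_s=1/2$, so by (12) it loses at least $\kappa/(8n^2)$.

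Divide all masses by $R_0$ and multiply the slope $\eta$ by $R_0$. This divides welfare by $R_0$ and gives a $B$-bounded instance with $B=\max\{y_1,y_2\}+2$. Next, replace the off latencies by nearby rationals, so that no utility changes by more than $\varepsilon$.

Suppose that $3\varepsilon<\kappa/(8n^2R_0)$. A concave function below $SW$ cannot then be within $\varepsilon$ of $SW$ at two of these profiles, since it would exceed $SW$ at their midpoint. Thus $|\mathcal G|\ge(n+1)^d$. The largest admissible $n$ gives
$$
|\mathcal G|\ge\Bigl(\frac{\kappa}{24R_0\varepsilon}\Bigr)^{d/2}.
$$
If no $n\ge1$ is admissible, this bound is at most one and holds trivially.

*Step 4: Encoding a formula.* We return to the unscaled blocks. Consider a CNF formula with nonempty clauses and $N$ variables, padded so that $d$ divides $N$. Assign $N/d$ variables to each block. Number their truth assignments $0,\dots,n$, where $n+1=2^{N/d}$.

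For a clause $Z$, let $\chi_j(t)=1$ if assignment $t$ of block $j$ satisfies $Z$, and let $\chi_j(t)=0$ otherwise. Define
$$
\lambda_Z=\sum_{j=1}^d\Bigl(\chi_j(0)+\sum_{s=1}^n\bigl(\chi_j(s)-\chi_j(s-1)\bigr)\sigma_{j,s}\Bigr).
$$
At step vectors, $\lambda_Z$ counts the blocks that satisfy $Z$. Its coefficients belong to $\{-1,0,1\}$.

Add an element of zero latency for $Z$. Put it in the on strategy of every class 1 group with coefficient $-1$, and in the off strategy of every class 1 group with coefficient $1$. Let $k_Z$ be $\sum_j\chi_j(0)$ plus the number of coefficients equal to $1$. Then $k_Z\ge1$, and the new element has load $(\alpha/n)(k_Z-\lambda_Z)$. Give it capacity $(\alpha/n)(k_Z-1/2)$, so that its constraint reads $\lambda_Z\ge1/2$.

Each group needs an always-feasible strategy. We therefore give every class 1 group an outside option, consisting of a private element of constant latency $y_1+2$. Compared with off, it loses at least
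$$
\nu=U^1(\xi_1,y_1+1)-U^1(\xi_1,y_1+2)>0
$$
per unit mass.

*Step 5: Proof of claim 2.* Suppose that the formula is satisfiable. The states of a satisfying assignment are feasible, so $\mathrm{OPT}=dW_*$. Take a feasible profile with welfare at least $dW_*-\varepsilon_0$, where
$$
\varepsilon_0=\frac{\min\{\alpha\nu,\kappa/4\}}{5n^2}.
$$
Let $o$ be the mass using outside options, and move this mass to the off strategies. By (12),
$$
\nu o+\frac{\kappa}{2n^2}\sum_jQ(\boldsymbol\sigma_j)\le\varepsilon_0.
$$
Hence $no/\alpha\le1/5$ and $2\sum_jQ(\boldsymbol\sigma_j)\le1/5$.

The move raises each clause load by at most $o$, so $\lambda_Z\ge1/2-1/5$ for every clause. Rounding now gives step vectors with $\lambda_Z\ge1/2-2/5>0$. These encode a satisfying assignment.

Rescale masses and capacities as in Step 3, and choose a rational $\varepsilon=\Theta(n^{-2})$ with $3R_0\varepsilon\le\varepsilon_0$. Round the off latencies so that no utility changes by more than $\varepsilon$. The values (11) and these latencies can be computed to the required accuracy by finite differences, Riemann sums, and a grid search. The construction takes time polynomial in $n$ and the formula length, with an exponent independent of $d$.

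An $\varepsilon$-optimum of the resulting instance yields a satisfying assignment whenever one exists. For fixed $d$, the assumed algorithm would therefore decide satisfiability in time
$$
n^{2\gamma d+O(1)}\le2^{(2\gamma+O(1/d))N},
$$
times a polynomial in the formula length. Since $2\gamma<1$, a sufficiently large fixed $d$ contradicts SETH. ∎

### C. The Boundary of the Convex Case

The next result requires neither smoothness nor capacities. Call a routing instance *elementary* if it is explicit and uncapacitated, all groups share one source, each group has one destination and one valuation, and all strategies are paths with two edges. In such an instance, profiles and flows determine each other.

**Theorem 4.** Let $\mathcal U$ be a family of continuous utilities.

1. If $\mathcal U$ is separable, then $SW$ is concave in every instance over $\mathcal U$ in which all functions $x\ell_e(x)$ are convex. If the instance is also differentiable, its social optima are exactly its marginal-cost equilibria.
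2. If $\mathcal U$ is not separable, then $SW$ is not concave in some elementary instance over $\mathcal U$. If that instance is differentiable, it has a marginal-cost equilibrium that is not optimal.
3. If $\mathcal U$ is not separable, there is $\varepsilon>0$ such that finding an $\varepsilon R$-optimum of an elementary instance over $\mathcal U$ is NP-hard.

Claim 1 is the separable result of [1] after a change of units. Claims 2 and 3 show that it extends to no other family.

We use the following theorem of Petrank [17]. There are constants $\gamma\in(0,1)$ and $k_0\ge3$ for which the following problem is NP-hard. The input is a list of triples on $3q$ points, with each point in at least one and at most $k_0$ triples. One must distinguish lists containing $q$ disjoint triples from lists in which every disjoint family has at most $(1-\gamma)q$ members.

*Proof.* For a separable family, $SW(a)$ is a linear function of $a$ minus $\theta\sum_ef_e\ell_e(f_e)$, and is therefore concave. By (1) and (3), a marginal-cost equilibrium has no ascent direction, so it is optimal. Theorem 1 gives the converse. This proves claim 1.

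*Step 1: A loss estimate.* Take the data of Lemma 2 and set
$$
\alpha=\theta_1^{-1/2},\quad\beta=\theta_2^{-1/2},\quad\omega=\frac\alpha\beta+\frac\beta\alpha-2>0,\quad\omega_0=\min\Bigl\{\frac\omega2,\frac14\Bigr\},\quad\zeta=\frac{\omega_0\gamma}{108k_0}.
$$
Let $\psi_r(t)=U^r(\xi_r,y_r)-U^r(\xi_r,y_r+t)$. For $\sigma\in[0,1]$, $\tau\ge0$, and small $\eta>0$, define
$$
\mathcal L(\sigma,\tau)=\alpha\sigma\,\psi_1(\eta(x-\alpha))+\beta\tau\,\psi_2(\eta(x-\beta)),\qquad x=\alpha\sigma+\beta\tau.
$$
If each $\psi_r(t)$ is replaced by $\theta_rt$, then $\mathcal L/\eta$ becomes
$$
(\sigma+\tau-1)+(\sigma+\tau-1)^2+\omega\sigma\tau.
$$
The last two terms sum to at least $\omega_0\sigma(1-\sigma)^2$. This follows from the product term if $\tau\ge(1-\sigma)/2$, and from the square otherwise.

Since $\psi_r(t)\ge\theta_rt-o(|t|)$, we can fix a rational $\eta>0$ such that $y_1>\eta\alpha$, $y_2>\eta\beta$, $\beta\psi_2(2\eta\beta)>\eta$, and
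$$
\mathcal L(\sigma,\tau)>\eta\bigl[\sigma+\tau-1+\omega_0\sigma(1-\sigma)^2-\zeta\bigr]\tag{13}
$$
on $[0,1]\times[0,3]$. These are strict inequalities between continuous functions on compact sets. They persist when $\alpha,\beta,\xi_r,y_r$ are replaced by nearby rationals, with $\eta,\omega_0,\zeta$ unchanged. We make this replacement.

For $\tau>3$, monotonicity of $\psi_1$ and $\psi_2$ gives
$$
\mathcal L(\sigma,\tau)\ge\mathcal L(\sigma,3)+(\tau-3)\beta\psi_2(2\eta\beta)\ge\mathcal L(\sigma,3)+\eta(\tau-3).
$$
Hence (13) holds for all $\tau\ge0$. All constants chosen so far depend only on $\mathcal U$.

*Step 2: The network.* Let the list contain $N$ triples, so that $q\le N\le k_0q$. For each triple $T$, join the source to a vertex $n_T$ by an edge of latency $\eta x$. For each point $h\in T$, join $n_T$ to a destination $t_h$ by an edge of constant latency $y_1-\eta\alpha$. Also join $n_T$ to a common destination $t_0$ by an edge of constant latency $y_2-\eta\beta$.

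Each point $h$ has a group of mass $\alpha/3$, with destination $t_h$, utility $U^1$, and valuation $\xi_1$. One further group has mass $(N-q)\beta$, destination $t_0$, utility $U^2$, and valuation $\xi_2$. It is omitted if $N=q$. Put
$$
W_0=q\alpha\,U^1(\xi_1,y_1)+(N-q)\beta\,U^2(\xi_2,y_2).
$$
If there are $q$ disjoint triples, route the point groups through them. Route mass $\beta$ of the last group through each remaining triple. This profile has welfare $W_0$.

*Step 3: Decoding a profile.* In any profile, let $\alpha\sigma_T$ be the mass of point groups at $n_T$, and let $\beta\tau_T$ be the mass of the last group there. Then
$$
\sigma_T\le1,\qquad\sum_T\sigma_T=q,\qquad\sum_T\tau_T=N-q.
$$
Summing (13) gives
$$
W_0-SW=\sum_T\mathcal L(\sigma_T,\tau_T)\ge\eta\Bigl[\omega_0\sum_T\sigma_T(1-\sigma_T)^2-\zeta N\Bigr].
$$

Call $T$ *heavy* if $\sigma_T>5/6$. Two intersecting triples cover at most five points and so satisfy $\sigma_T+\sigma_{T'}\le5/3$. Heavy triples are therefore disjoint.

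If at most $(1-\gamma)q$ triples are heavy, the values $\sigma_T$ of the others sum to at least $\gamma q$. In that case,
$$
W_0-SW\ge\eta\Bigl[\frac{\omega_0\gamma q}{36}-\zeta N\Bigr]\ge2\eta\zeta N.\tag{14}
$$
Take $0<\varepsilon\le\eta\zeta/\max\{\alpha,\beta\}$, so that $\varepsilon R\le\eta\zeta N$. If $q$ disjoint triples exist, every $\varepsilon R$-optimum has more than $(1-\gamma)q$ heavy triples. Counting heavy triples thus solves Petrank's problem, which proves claim 3.

For claim 2, take $q=1$ and list the same triple twice. The two exact covers give two profiles of welfare $W_0$. Their midpoint has no heavy triple, so by (14) its welfare is below $W_0$. At this midpoint, the two paths of each group have equal latencies. In the differentiable case they also have equal marginal externalities, so the midpoint is a marginal-cost equilibrium. ∎

## VI. Conclusion

In smooth congestion games with heterogeneous valuations, the nonconvex part of welfare maximization is captured by a potential with one variable per congestible element. Its maximizers give the social optima, and its critical points give the marginal-cost equilibria. The resulting decomposition into $O(\varepsilon^{-d/2})$ concave pieces has the optimal worst-case order for every nonseparable $C^2$ utility. Among continuous utilities, the separable ones are the only ones for which convex total latency always gives a convex welfare problem.

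The algorithmic lower bound in Theorem 3 uses capacities, although the bound on concave decompositions does not. We leave open whether uncapacitated instances admit an algorithm with a smaller exponent.

## Appendix I. Proof of Lemma 1

The maximum exists by weak compactness. Let $\mathcal F$ be the polytope of flows induced by profiles. For $f\in\mathcal F$, let $S(f)$ be the maximum of $\langle g,a\rangle$ over profiles inducing $f$. Mixing profiles shows that $S$ is concave.

A profile inducing $f$ can be changed into one inducing $f'$ by moving mass $\|f-f'\|_1/2$. Within each group, we remove the appropriate fraction from every strategy with excess flow and distribute it among the strategies with a deficit. Hence $S$ is $\|g\|_\infty$-Lipschitz in the $1$-norm. It therefore has the finite concave extension
$$
f\mapsto\max_{f'\in\mathcal F}\bigl\{S(f')-\|g\|_\infty\|f-f'\|_1\bigr\}
$$
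to the whole space.

Strong duality holds, with a dual solution, when an everywhere finite concave function is maximized over a polyhedron under feasible linear constraints and the optimal value is finite [20, Proposition 5.2.1]. We apply this to the constraints $f_E\le h$. The primal value then equals
$$
\min_{p\ge0}\ \max_a\ \bigl\{\langle g,a\rangle+p\cdot(h-f_E(a))\bigr\}.
$$
Maximizing separately for each type gives the stated formula.

For a profile with $f_E(a)\le h$ and any $p\ge0$, the dual objective minus $\langle g,a\rangle$ is a sum of two nonnegative terms. One is the total shortfall of the agents from their maxima of $g-p_P$. The other is $p\cdot(h-f_E(a))$. The optimality conditions state that both vanish. ∎

## Appendix II. Proof of Lemma 2

Let $\psi=-U(\xi,\cdot)$ for some $U\in\mathcal U$ and some $\xi$. This function is continuous and strictly increasing. If $\phi$ is $C^1$ and $\psi-\phi$ has an interior local minimum at $y$, then $\phi'(y)$ is a lower slope of $\psi$ at $y$.

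Fix $0<t_1<t_2$, let $s=(\psi(t_2)-\psi(t_1))/(t_2-t_1)$, and take $0<\varepsilon<s$.

First, choose $t_3>t_2$ and a $C^1$ function $\phi$ on $[t_1,t_3]$ such that
$$
\phi'=s+\varepsilon\ \text{ on }[t_1,t_2],\qquad0<\phi'\le s+\varepsilon,\qquad\phi(t_3)-\phi(t_2)<\psi(t_3)-\psi(t_2).
$$
This is possible because $\psi$ is strictly increasing. The function $\psi-\phi$ is smaller at $t_2$ than at both endpoints. Hence $\psi$ has a lower slope in $(0,s+\varepsilon]$.

Second, choose a $C^1$ function $\phi$ on $[0,t_2]$ such that
$$
\phi'=s-\varepsilon\ \text{ on }[t_1,t_2],\qquad\phi'\ge s-\varepsilon,\qquad\phi(t_1)-\phi(0)>\psi(t_1)-\psi(0).
$$
Now $\psi-\phi$ is smaller at $t_1$ than at both endpoints. Hence $\psi$ has a lower slope of at least $s-\varepsilon$.

Suppose that all positive lower slopes, over all $U\in\mathcal U$ and all $\xi$, equal one number $\theta$. Letting $\varepsilon\to0$ shows that every such chord slope $s$ equals $\theta$. By continuity, $U(\xi,y)=U(\xi,0)-\theta y$ for all $U\in\mathcal U$, so $\mathcal U$ is separable. ∎
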